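\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\intsos}{\texttt{intsos}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\adj}{adj}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

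\begin{document}
\title{On the Bit Size of Exact SOS and Polya's Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many bits are needed to write a polynomial in the interior of
the cone of sums of squares (SOS) as a weighted sum of rational squares. For
$n$ variables, degree $d$ and integer coefficients of bit size $\tau$, Magron
and Safey El Din stated the bound $\tau d^{O(n)}$ and later revised it to
$\tau d^{d^{O(n)}}$.

We prove that the worst case is $\tau 2^{d^{\Theta(n)}}$. For every fixed
$n\geq 3$ we construct interior polynomials all of whose rational
decompositions have $\tau 2^{\Omega(d^{n-1})}$ bits, and we show that a
decomposition can always be found in boolean time
$\tilde O(\tau)2^{O(d^n\log d)}$. We then show that a denominator of low
degree restores the singly exponential bound for nonsingular forms, a class
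which includes our examples. If such a form $f$ is SOS, even on the boundary
of the cone, then $(X_0^2+\dots+X_n^2)^{nd+d/2}f$ has a rational decomposition
of bit size $\tau d^{O(n)}$, computable in time $\tilde O(\tau^2)d^{O(n)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f$ be a polynomial of even degree $d$ in $n$ variables, with integer
coefficients of bit size at most $\tau$, and let $M:=\binom{n+d}{n}$ be the
number of these coefficients. An identity $f=\sum_i c_iq_i^2$ with positive
rational weights $c_i$ and rational polynomials $q_i$ is called a
\emph{weighted rational SOS decomposition}. It certifies that $f$ is
non-negative and can be checked in exact arithmetic. We are interested in the
size of the shortest such identity and in the cost of finding one.

On the boundary of the SOS cone a rational decomposition may not exist, as
shown by Scheiderer~\cite{Sch}. In the interior it always exists, and it can
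be obtained from a numerical solution of a semidefinite program by the
rounding-projection method of Peyrl and Parrilo~\cite{PP}. Magron and Safey El
Din~\cite{MS18} introduced a perturbation algorithm, \intsos, for the same
task. Their main result \cite[Proposition~3.4 and Theorem~3.5]{MS18} states
that its output has bit size $\tau d^{O(n)}$ and that it runs in boolean time
$\tau^2d^{O(n)}$. For fixed $n$ this would be polynomial time. The proof bounds
the size of a perturbation which keeps $f$ non-negative, whereas the algorithm
needs one which keeps $f$ a sum of squares. In the corrected version of their
follow-up paper~\cite{MS21}, the two estimates became $\tau d^{d^{O(n)}}$ and
$\tau^2d^{d^{O(n)}}$.

Later multivariate bounds involve the distance $\varepsilon$ from $f$ to the
boundary of the cone. Davis and Papp~\cite{DP} bound the size of dual
certificates in these terms, and list the size of the simplest certificate as
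a major open question. G\"artner, Magron and Vallentin~\cite{GMV} compute a
rational Gram matrix in time polynomial in the input size and in
$\log(1/\varepsilon)$.

Exponential lower bounds are known for SOS proofs from systems of constraints
in a growing number of variables, by work of O'Donnell~\cite{OD}, Raghavendra
and Weitz~\cite{RW} and Hakoniemi~\cite{Hak}. They rely on repeated squaring,
as does Khachiyan's classical semidefinite program (see~\cite{PT}), to force
coefficients of huge magnitude. This cannot happen without constraints, since
$c_iq_i^2\leq f$.

Two questions remain. Is the original estimate of~\cite{MS18} true, perhaps
for another algorithm? If it is not, can it be recovered by allowing a simple
denominator?

\medskip
\textit{Main contributions.} In Section~\ref{sec:sos} we answer the first
question in the negative and determine the correct order of growth. For every
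fixed $n\geq3$, all large even $d$ and all $\tau\geq M^{C}$, where $C$ is an
absolute constant, Theorem~\ref{th:lower} gives an interior polynomial for
which \emph{every} weighted rational SOS decomposition has total bit size at
least
\[
\tau\,2^{\Omega(d^{n-1})}.
\]
Uniformly in $n$ and $d$, the bound is $\tau2^{M^{\Omega(1)}}$. The same lower
bounds hold for $\log(1/\varepsilon)$. To our knowledge, no superpolynomial
lower bound was known for interior polynomials. Conversely,
Theorem~\ref{th:upper} computes a decomposition in boolean time
$\tilde O(\tau)M^{O(M)}$, which for fixed $n$ is
\[
\tilde O(\tau)\,2^{O(d^n\log d)} .
\]
This replaces the factor $\tau^2$ of~\cite{MS18,MS21} by one which is optimal
up to logarithms. The upper bound combines known tools; most of the work goes
into the lower bound.

In Section~\ref{sec:polya} we answer the second question positively when the
homogenization of $f$ is nonsingular. By Theorem~\ref{th:polya}, a Polya's
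representation of degree $nd+d/2$ and of bit size $\tau d^{O(n)}$ can then be
computed in time $\tilde O(\tau^2)d^{O(n)}$. Here $f$ only has to be SOS; it
need not be interior. The polynomials of Theorem~\ref{th:lower} are
nonsingular, so for them the denominator shortens the certificate
exponentially. We also transfer the lower bound to Putinar's representations
of minimal degree on the unit ball.

\section{Preliminaries}
\label{sec:prelim}

We homogenize and work with forms in $X=(X_0,\dots,X_n)$. Let $R_t$ be the
space of real forms of degree $t$. Throughout, $d=2k$, $M=\dim R_d$ and
$N:=\dim R_k$, and $v$ is the vector of monomials of degree $k$. For two
spaces of forms $U$ and $U'$, we write $UU'$ for the span of all products. The
homogeneous ideal of $Y\subset\PP^n$ is $I(Y)$. A form is \emph{nonsingular}
if its partial derivatives have no common zero in $\PP^n(\mathbb C)$.

The bit size of a rational number is the larger of the bit sizes of its
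numerator and denominator, and $\tau(f)$ is the largest bit size of a
coefficient of $f$. The \emph{total bit size} of $\sum_ic_iq_i^2$ is the sum
of the bit sizes of the $c_i$ and of the non-zero coefficients of the $q_i$.
The notation $\tilde O(x)$ stands for $O(x\log^{O(1)}(2x))$. Rational data are
called \emph{small} if their bit size is $M^{O(1)}$, with an absolute implied
constant. By Cramer's rule, a solvable linear system of size $M^{O(1)}$ with
small coefficients has a small solution, and its kernel has a small integer
basis.

Let $\Sigma_d\subset R_d$ be the SOS cone and $\mathring\Sigma_d$ its
interior. A \emph{Gram matrix} of $f$ is a symmetric matrix $G$ with
$f=v^TGv$. We write $\langle A,B\rangle:=\trace(AB)$. By
\cite[Proposition~5.5]{CLR}, $f\in\mathring\Sigma_d$ if and only if $f$ has a
positive definite Gram matrix. In that case $f(1,X_1,\dots,X_n)$ is interior
in the sense of~\cite{MS18}. If $f\in\Sigma_d\setminus\mathring\Sigma_d$, a
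supporting hyperplane gives a non-zero linear functional $\ell$ on $R_d$,
non-negative on squares, with $\ell(f)=0$. For a functional which is
non-negative on squares, the Cauchy--Schwarz inequality shows that
\begin{equation}
\label{eq:cs}
\ell(q^2)=0\quad\Longrightarrow\quad \ell(qR_k)=0 .
\end{equation}

We use two results on unions of lines.

\begin{theorem}[Hartshorne and Hirschowitz~\cite{HH}]
\label{th:hh}
Let $n\geq3$ and $r(s+1)\leq\binom{n+s}{n}$. For $r$ general lines
$L_1,\dots,L_r$ in $\PP^n$, the restriction map
$R_s\to\bigoplus_iH^0(L_i,\cO(s))$ is surjective.
\end{theorem}

\begin{theorem}[Derksen and Sidman~\cite{DS}]
\label{th:ds}
The ideal of a union of $r$ linear subspaces of $\PP^n$ has
Castelnuovo--Mumford regularity at most $r$.
\end{theorem}

Recall from \cite[Chapter~4]{Eis} that if $\reg I(Y)\leq\rho$, then $I(Y)$ is
generated in degrees at most $\rho$ and $R_t\to H^0(Y,\cO(t))$ is surjective
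for $t\geq\rho$. The regularity of a module of finite length is its top
degree. For an exact sequence $0\to A\to B\to B'\to0$ of graded modules,
\begin{equation}
\label{eq:reg}
\reg A\leq\max\{\reg B,\reg B'+1\},\qquad
\reg B'\leq\max\{\reg B,\reg A-1\}.
\end{equation}

\section{Exact SOS representations}
\label{sec:sos}

For the lower bound we construct $f\in\mathring\Sigma_d$ and an integer matrix
$B\succeq0$ with two properties. First, $\langle B,G\rangle$ is doubly
exponentially small for every Gram matrix $G\succeq0$ of $f$. Second,
$\langle B,G\rangle\neq0$ when such a $G$ is rational. Together they force
large denominators. Section~\ref{sec:graph} builds a model of this situation
on a graph of bounded degree. Section~\ref{sec:points} realizes the graph by
points of $\PP^n$, and Section~\ref{sec:size} assembles the form.

\subsection{A matrix problem on a graph}
\label{sec:graph}

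The second property comes from a configuration of fixed size. It encodes a
variant of the well-known linear matrix inequality whose only solution is
$\sqrt2$.

\begin{lemma}
\label{th:irr}
There are a finite set $H$, non-zero vectors $(\xi_h)_{h\in H}$ in a Euclidean
space, and a finite set $\cR\subset\Z^H$ of relations $\sum_hr_h\xi_h=0$ whose
supports cover $H$, with the following properties.
\begin{enumerate}[(i)]
\item For each $h$, the vectors occurring in the relations which involve $h$
have an integer Gram matrix.
\item No rational matrix $Z'\succeq0$ indexed by $H$ satisfies
$Z'_{hh}=|\xi_h|^2$ for all $h$ and $r^TZ'r=0$ for all $r\in\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the block diagonal matrix
\[
A(x):=\begin{pmatrix}x&2\\2&2x\end{pmatrix}\oplus
\begin{pmatrix}2-x&2\\2&4+2x\end{pmatrix}.
\]
The variable $x$ occurs only on the diagonal, with coefficients
$(\delta_1,\dots,\delta_4)=(1,2,-1,2)$. The blocks have determinants $2x^2-4$
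and $4-2x^2$, and $A(x)\succeq0$ exactly when $x=\sqrt2$. Let $A:=A(\sqrt2)$.
Both blocks have trace less than $8$, so $0\preceq A\preceq8I$. Hence there are
vectors $u_1,\dots,u_4,u'_1,\dots,u'_4$ with Gram matrix
\begin{equation}
\label{eq:eight}
\begin{pmatrix}4I&4I-A\\4I-A&4I\end{pmatrix}.
\end{equation}
Each of the following pairs has an integer Gram matrix:
\begin{equation}
\label{eq:pairs}
(u_i,u_j),\ (u'_i,u'_j),\ (u_i,u'_j)\ \ (i\neq j),\qquad
(u_1+u_j,\ \delta_ju'_1-u'_j)\ \ (j=2,3,4).
\end{equation}
Form the triples $(y,y',y+y')$ for the pairs $(y,y')$ in~\eqref{eq:pairs}, and
the triples $(u'_1,u'_j,\delta_ju'_1-u'_j)$ for $j=2,3,4$. Each triple has an
integer Gram matrix and satisfies an evident three-term relation.

All members of these triples are non-zero. This is clear for combinations of
the $u_i$ alone or of the $u'_i$ alone. For $i\neq j$ we have
$|u_i+u'_j|^2\geq4$. In the last pair of~\eqref{eq:pairs} the two vectors have
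different norms if $j=2,4$, and their sum has squared norm $4$ if $j=3$.

Let $H$ contain one index for each formal combination occurring in a triple,
and in addition three new copies for each triple, one of each member. Let
$\cR$ consist of the two-term relations equating a copy with its original, and
of the three-term relation of each triple, written on its own copies. The
relations involving an original contain only one distinct vector. Those
involving a copy contain only the vectors of one triple. This proves (i).

Let $Z'$ be as in (ii), and write it as the Gram matrix of new vectors, for
which we keep the same names. They satisfy the same relations and have the
same norms. By polarization, the pairs~\eqref{eq:pairs} have the same inner
products as before. So the eight basic vectors have Gram
matrix~\eqref{eq:eight} with $A(x)$ in place of $A$, where
$x:=4-\langle u_1,u'_1\rangle\in\Q$. The Gram matrix of the $u_i-u'_i$ is then
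$2A(x)$. Thus $A(x)\succeq0$, a contradiction.
\end{proof}

We now attach this configuration to a chain of repeated squarings. In the
language of rigidity theory~\cite{Con}, the matrix $\Omega$ below is very
nearly a positive semidefinite stress of $Z$, although $Z$ has no such stress.

\begin{proposition}
\label{th:graph}
There are absolute integer constants $\Delta\geq2$ and $m_0$ such that the
following holds for all integers $m\geq m_0$ and $T\geq2$. There are a graph
$(V,E)$ with $H\subset V$, $|E|\leq4\Delta m$ and all degrees between $2$ and
$\Delta$, and real matrices $\Omega,Z\succeq0$ indexed by $V$, such that:
\begin{enumerate}[(i)]
\item for $p\neq p'$, one has $\Omega_{pp'}\neq0$ if and only if $pp'\in E$;
moreover
\[
z^T\Omega z\geq\sum_{r\in\cR}\Bigl(\sum_{h\in H}r_hz_h\Bigr)^2
\quad\text{for all }z\in\R^V;
\]
\item $\langle\Omega,Z\rangle=T^{-2^{m+1}}$;
\item the entries of $Z$ are $O(T^2)$, one has $Z_{hh}=|\xi_h|^2$ for
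$h\in H$, and $Z_{pp'}$ is an integer whenever $p$ and $p'$ are at distance at
most $2$;
\item if $\Omega'\succeq0$ vanishes at all pairs of distinct non-adjacent
vertices and $\langle\Omega',Z\rangle=0$, then $\Omega'=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\be_0,\dots,\be_m$ and $(\be_r)_{r\in\cR}$ be orthonormal vectors. We
attach a vector $x_p$ to each vertex $p$. The \emph{chain vertices} are
$\va_i$ and $\vb_i$ for $0\leq i\leq m$, with vectors $\be_i$ and
$T^{-2^i}\be_i$, together with the formal combinations
\begin{equation}
\label{eq:comb}
\va_i+\va_{i+1},\quad \va_i-\va_{i+1},\quad \va_{i+1}+\vb_i,\quad
\vb_{i+1}-\vb_i\qquad(0\leq i<m),
\end{equation}
whose vectors are the corresponding combinations.

The other vertices are the elements of $H$. For each $r\in\cR$ and each pair
$\{h,h'\}$ of distinct elements of its support, reserve a different even index
$i\leq m$, and put $\alpha_{hi}:=r_h$ and $\alpha_{h'i}:=-r_{h'}$. All other
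$\alpha_{hi}$ are zero. Set
\[
x_h:=\sum_{r\in\cR}r_h\be_r+\sum_i\alpha_{hi}\be_i .
\]
These vectors are pairwise orthogonal.

Let $\Omega$ be the Gram matrix of the $x_p$, and define $E$ by (i). The
inequality in (i) follows by projecting $\sum_pz_px_p$ on the span of the
$\be_r$. Let $J(p)\neq\emptyset$ be the set of indices $i\in\{0,\dots,m\}$ such
that $\be_i$ occurs in $x_p$. Adjacent vertices have intersecting sets $J(p)$.
These sets have bounded size and each index lies in at most $12$ of them, so
the degrees are bounded by an absolute constant $\Delta$. Each of $\va_i$ and
$\vb_i$ is adjacent to every other vertex $p$ with $i\in J(p)$, so all degrees
are at least $2$. For large $m$ we have $|V|\leq7m$, hence $|E|\leq4\Delta m$.

Let $K\subset\Z^V$ consist of the coefficient vectors of the $4m$ relations
which define the vertices~\eqref{eq:comb}, the coefficient vector of the
relation $x_{\va_0}-Tx_{\vb_0}=0$, and the unit vector at $\vb_m$. Extend $\xi$
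to $V$ by setting $\xi_{\va_i}:=-\sum_h\alpha_{hi}\xi_h$, and $\xi_p:=0$ for the
other chain vertices. Put
\[
Z_1:=\sum_{\kappa\in K}\kappa\kappa^T,\qquad
Z_2:=(\langle\xi_p,\xi_{p'}\rangle)_{p,p'\in V},\qquad Z:=Z_1+Z_2 .
\]

(ii) We have $\langle\Omega,Z_1\rangle=|x_{\vb_m}|^2=T^{-2^{m+1}}$. Also
$\sum_p\xi_p\otimes x_p=0$, because the coefficient of each $\be_r$ and of each
$\be_i$ vanishes. Hence $\langle\Omega,Z_2\rangle=0$.

(iii) The matrix $Z_1$ is integral and its rows indexed by $H$ are zero. So
only the integrality of $\langle\xi_p,\xi_{p'}\rangle$ at distance at most $2$
needs proof. We may assume that $\xi_p$ and $\xi_{p'}$ are non-zero. Then
$J(p)$ and $J(p')$ consist of reserved indices.

We claim that both sets meet $J(h)$ for some $h\in H$. This is clear if $p$
and $p'$ have a common neighbour in $H$. Otherwise they are equal, or
adjacent, or both adjacent to a chain vertex. The set $J$ of a chain vertex
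contains at most one even index, so in all three cases $J(p)$ and $J(p')$
share a reserved index. The claim follows. Thus $\xi_p$ and $\xi_{p'}$ are
integer combinations of vectors occurring in relations which involve $h$, and
Lemma~\ref{th:irr}(i) applies.

(iv) Write $\Omega'$ as the Gram matrix of vectors $y_p$. Both
$\langle\Omega',Z_1\rangle$ and $\langle\Omega',Z_2\rangle$ vanish. The first
equality says that the $y_p$ respect the combinations~\eqref{eq:comb}, that
$y_{\va_0}=Ty_{\vb_0}$, and that $y_{\vb_m}=0$. The pairs
\[
(\va_{i+1},\ \vb_i),\qquad(\va_{i+1}+\vb_i,\ \vb_{i+1}-\vb_i),\qquad
(\va_i+\va_{i+1},\ \va_i-\va_{i+1})
\]
are non-adjacent, the second because $T^{-2^{i+1}}=(T^{-2^i})^2$. If
$y_{\vb_{i+1}}=0$, the first two pairs give
$0=\langle y_{\va_{i+1}}+y_{\vb_i},-y_{\vb_i}\rangle=-|y_{\vb_i}|^2$. So all
$y_{\vb_i}$ vanish, and then $y_{\va_0}=0$. The third pair gives
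$|y_{\va_i}|=|y_{\va_{i+1}}|$. Therefore $y_p=0$ for every chain vertex. No two
elements of $H$ are adjacent, so
$0=\langle\Omega',Z_2\rangle=\sum_h|y_h|^2|\xi_h|^2$. Hence $\Omega'=0$.
\end{proof}

\subsection{Realization by points}
\label{sec:points}

Fix a graph $(V,E)$ with all degrees between $2$ and $\Delta$, and a sign
$\sigma_e\in\{\pm1\}$ for each edge. Let $s\geq1$ be an integer and set
\[
a:=2\Delta+3,\qquad b:=k-2\Delta,\qquad\nu:=2\Delta a,\qquad\rho:=3\nu s .
\]
In this subsection we assume that
\begin{equation}
\label{eq:hyp}
n\geq3,\qquad k\geq4\Delta\nu s,\qquad |E|(s+1)\leq\tbinom{n+s}{n}.
\end{equation}
In particular $k\geq\Delta(\rho+1)\geq2\rho$.

Each vertex will be a point, and each edge a planar grid through two such
points. Take vectors $P_p\in\Z^{n+1}$ for $p\in V$, called \emph{nodes}, and
$Q_e\in\Z^{n+1}$ for $e\in E$. Orient each edge $e=pp'$. Put $\theta_e:=1$ if
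$\sigma_e=-1$ and $\theta_e:=2$ otherwise, and parametrize a plane by
\[
\iota_e(x,y,z):=xP_p+\frac{y}{\theta_e}(P_{p'}-P_p)+zQ_e .
\]
In this plane consider the forms
\[
\Phi:=\prod_{j=0}^{a-1}(z-jx),\qquad\Psi:=\prod_{i=0}^{b-1}(y-ix).
\]
Let $L_{e,j}$ be the line $z=jx$, which is spanned by $P_{p'}-P_p$ and
$P_p+jQ_e$. Put $Y_e:=\bigcup_{0\leq j<a}L_{e,j}$ and $Y:=\bigcup_eY_e$. The two
nodes of $e$ lie on $L_{e,0}$ and on no other line of $Y_e$.

\begin{lemma}
\label{th:curve}
The vectors $P_p$ and $Q_e$ can be chosen small and such that:
\begin{enumerate}[(i)]
\item each $\iota_e$ is injective, and for $e\neq e'$ the curves $Y_e$ and
$Y_{e'}$ meet only at the node of a common vertex, if there is one;
\item $\reg I(Y')\leq\rho$ for every union $Y'$ of lines of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e\neq e'$. The four vectors spanning $L_{e,j}$ and $L_{e',j'}$ can take
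arbitrary values, unless $j=j'=0$ and the edges share a vertex. In the first
case we require these four vectors to be independent, which is possible as
$n\geq3$. In the second case we require the three nodes to be independent. We
also require $P_p,P_{p'},Q_e$ to be independent for each edge $e=pp'$. These
conditions give (i).

Colour the edges with $2\Delta$ colours so that edges of the same colour are
disjoint. Fix $L=L_{e,j}$. Call another line $L_{e',j'}$ \emph{far} if $e'$ is
disjoint from $e$, and \emph{near} otherwise. There are fewer than $\nu$ near
lines. Split the far lines into $\nu$ classes according to $j'$ and the colour
of $e'$. A class together with $L$ consists of at most $|E|$ lines coming from
pairwise disjoint edges, so these lines can take arbitrary positions. We
require that they satisfy the conclusion of Theorem~\ref{th:hh}, for every $L$
and every class.

There are $M^{O(1)}$ requirements. Each follows from the non-vanishing of a
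minor, which is a non-zero polynomial of degree $M^{O(1)}$ in the coordinates
of the $P_p$ and $Q_e$. The product of these minors is non-zero at some integer
point whose coordinates are bounded by its degree. We choose such a point.

For each class, the forms of degree $s$ vanishing on it restrict onto all
binary forms of degree $s$ on $L$. Taking products over the classes, we get:
\begin{equation}
\label{eq:far}
\text{the forms of degree $\nu s$ vanishing on all far lines restrict onto }
H^0(L,\cO(\nu s)).
\end{equation}

We prove (ii) by induction on the number of lines, the empty union being
trivial. Write $Y'=Y''\cup L$, and let $W$ be the union of the lines of $Y''$
which are near $L$. Let $\fc\subset\fn$ be the images of $I(Y'')\subset I(W)$ in
the coordinate ring of $L$. Since $\fn\cong I(W)/I(W\cup L)$,
Theorem~\ref{th:ds} and~\eqref{eq:reg} give $\reg\fn\leq\nu$. In particular
$\fn$ is generated in degrees at most $\nu$. By~\eqref{eq:far}, $\fc$ contains
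the product of $\fn$ with every binary form of degree $\nu s$. So $\fn/\fc$
vanishes in degrees at least $\nu s+\nu$, and $\reg\fc\leq\nu s+\nu$
by~\eqref{eq:reg}. The exact sequence $0\to I(Y')\to I(Y'')\to\fc\to0$ now gives
$\reg I(Y')\leq\max\{\rho,\nu s+\nu+1\}=\rho$.
\end{proof}

We fix such a choice. Let $\fm_p$ be the maximal ideal of the local ring of
$Y$ at $P_p$. Call a ternary form \emph{flat} for $e$ if it lies in the ideal
\[
\bigl(z,\ y^\Delta(y-\theta_ex)^\Delta\bigr).
\]
Equivalently, its restriction to $L_{e,0}$ vanishes to order at least $\Delta$
at both nodes.

\begin{lemma}
\label{th:flat}
If $\phi$ is flat for $e$ and has degree $k$, then some form in $R_k$ equals
$\phi$ on $Y_e$ and vanishes on every other $Y_{e'}$. Its germ at each node
$P_p$ lies in $\fm_p^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{th:curve}(ii) it suffices to check that these data define a
section of $\cO_Y(k)$ with the stated germs. This is clear away from the two
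nodes of $e$. Near such a node $P_p$, the curve $Y$ consists of at most
$\Delta$ lines through $P_p$. Work in an affine chart. Choose $\Delta-1$ affine
functions, each vanishing at $P_p$ but not on all of $L_{e,0}$, whose product
$\pi$ vanishes on the other lines. On $L_{e,0}$ the quotient $\phi/\pi$ is a
polynomial vanishing at $P_p$. Extend it to the chart and multiply by $\pi$.
The result is the required germ, and it lies in $\fm_p^\Delta\subset\fm_p^2$.
\end{proof}

We call such a form an \emph{extension} of $\phi$. Define the grids
\[
\Gamma_e:=\{\iota_e(1,i,j):0\leq i<b,\ 0\leq j<a\},\qquad
\Gamma:=\bigcup_e\Gamma_e ,
\]
and the functions $\chi_e:\Gamma\to\Z$, zero outside $\Gamma_e$, given by
\[
\chi_e(\iota_e(1,i,j)):=(-1)^{i+j}\tbinom{b-1}{i}\tbinom{a-1}{j}.
\]
Forms are always evaluated at these representatives. For $e=pp'$, the grid
$\Gamma_e$ consists of $P_p$, $P_{p'}$ and a set $\Gamma_e^\circ$ of
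$n_0:=ab-2$ \emph{inner points}, which lie on no other grid. The sign of
$\chi_e(P_p)\chi_e(P_{p'})$ is $\sigma_e$.

\begin{proposition}
\label{th:points}
Let $I:=I(\Gamma)$.
\begin{enumerate}[(i)]
\item A function $u:\Gamma\to\R$ is the restriction of a form of degree $k$ if
and only if $\sum_\gamma\chi_e(\gamma)u(\gamma)=0$ for all $e\in E$.
\item One has $I_kR_k=I_{2k}$, and the forms in $I_k$ have no common complex
zero outside $\Gamma$.
\item There are small forms $w_p\in R_k$, for $p\in V$, with the following
values on $\Gamma$:
\[
w_p(P_p)=1,\qquad
w_p(\gamma)=-\frac{\chi_e(P_p)}{n_0\,\chi_e(\gamma)}
\quad(e\ni p,\ \gamma\in\Gamma_e^\circ),\qquad w_p=0\text{ elsewhere},
\]
and such that $w_pw_{p'}\in I_kI_k$ whenever $p$ and $p'$ are at distance at
least $3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Y^p:=\bigcup_{e\not\ni p}Y_e$. This curve misses $P_p$, and it contains all
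other nodes because all degrees are at least $2$. By Lemma~\ref{th:curve}(ii)
there is $\eta_p\in I(Y^p)_\rho$ with $\eta_p(P_p)=1$. Fix also a linear form
$\lambda_p$ with $\lambda_p(P_p)=1$.

(i) Up to sign, $\chi_e$ is the iterated difference of order $b-1$ in $y$ and
$a-1$ in $z$. As $a+b-2=k+1$, it annihilates polynomials of degree at most
$k$. This proves necessity.

Conversely, let $u$ satisfy the relations. After subtracting a combination of
the forms $\eta_p\lambda_p^{k-\rho}$, we may assume that $u$ vanishes at all
nodes. Interpolate $u$ on $\Gamma_e$ by a polynomial of degree less than $b$ in
$y$ and less than $a$ in $z$. The only possible monomial of degree greater
than $k$ is $y^{b-1}z^{a-1}$, and the relation says that its coefficient is
zero. We obtain a ternary form $\phi$ of degree $k$ which vanishes at both
nodes. On $L_{e,0}$, the form $\Psi$ has simple zeros at the nodes. By Hermite
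interpolation there is a form $\beta(x,y)$ of degree $2\Delta=k-b$ such that
$\phi-\Psi\beta$ is flat. Its values on $\Gamma_e$ are those of $u$. This proves
(i) in the following stronger form:
\begin{itemize}
\item[$(*)$] a function which satisfies the relations and vanishes at all
nodes is the restriction of a sum of extensions of flat forms, one for each
grid on which it is non-zero.
\end{itemize}

(ii) We first show that the germs of $I_k$ generate $\fm_p$. Let $\lambda$ be a
linear form vanishing at $P_p$. The form $\lambda\eta_p\lambda_p^{k-\rho-1}$
vanishes at all nodes. Subtract the form with the same values on $\Gamma$
given by $(*)$. By Lemma~\ref{th:flat}, in the chart $\lambda_p=1$ the resulting
element of $I_k$ is congruent to $\lambda$ modulo $\fm_p^2$. Nakayama's lemma
gives the claim.

Let $F\in I_{2k}$. In the same chart $\eta_p$ is a unit at $P_p$, so
\[
F\equiv\sum_jg_j\,\eta_p^\Delta\,r_j\pmod{\fm_p^{\Delta+1}}
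\]
with $g_j\in I_k$ and polynomials $r_j$ of degree at most $\Delta$. Since
$\Delta(\rho+1)\leq k$, the right-hand side homogenizes to an element of
$I_kR_k$. Its germ at any other node $P_{p'}$ lies in $\fm_{p'}^{\Delta+1}$.
Subtracting these elements for all $p$, we may assume that
$F\in\fm_p^{\Delta+1}$ at every node.

The grid $\Gamma_e$ is the transverse complete intersection $\Phi=\Psi=0$. Hence
$F\circ\iota_e=\Phi\alpha+\Psi\beta$ with $\deg\beta=k+2\Delta$. Restricting to
$L_{e,0}$ shows that $\beta$ is flat. The ideal of flat forms is generated in
degrees at most $2\Delta$, so $\beta=\sum_i\beta_i\,(q_i\circ\iota_e)$ with
$\beta_i$ flat of degree $2\Delta$ and $q_i\in R_k$. The extensions of the forms
$\Psi\beta_i$ lie in $I_k$. Thus some element of $I_kR_k$ equals $F$ on $Y_e$ and
vanishes on the other $Y_{e'}$. Subtracting these elements for all $e$, we are
left with an element of $I(Y)_{2k}=I(Y)_kR_k\subset I_kR_k$.

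Finally, $I(Y)_k$ cuts out $Y$. On $Y_e$, the common zeros of the forms
$\Psi\beta$, with $\beta$ flat of degree $2\Delta$, are the points of
$\Gamma_e$.

(iii) The prescribed values satisfy the relations. Apply $(*)$ to their
difference with the values of $\eta_p\lambda_p^{k-\rho}$. This gives a form
$w\in I(Y^p)_k$ with the prescribed values. Write $w=\sum_i\alpha_i\beta_i$ with
$\alpha_i\in I(Y^p)_\rho$ and $\beta_i\in R_{k-\rho}$.

Let $S_p:=\bigcup_{e\ni p}Y_e$, and let $U_p$ be the union of the curves $Y_e$
disjoint from $S_p$. By Lemma~\ref{th:curve}(ii) applied to $S_p\cup U_p$, we
can replace each $\beta_i$ by a form which agrees with it on $S_p$ and vanishes
on $U_p$. This does not change $w$ on $Y=S_p\cup Y^p$. So we can take
\[
w_p\in I(Y^p)_\rho\,I(U_p)_{k-\rho}.
\]
This space has a small spanning set, and the prescribed values form a linear
system of size $M^{O(1)}$ with small coefficients. Hence $w_p$ can be taken
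small.

If $p$ and $p'$ are at distance at least $3$, then $S_p\subset U_{p'}$ and
$S_{p'}\subset U_p$. Exchanging the second factors gives
\[
w_pw_{p'}\in\bigl(I(Y^p)_\rho\,I(U_{p'})_{k-\rho}\bigr)
\bigl(I(Y^{p'})_\rho\,I(U_p)_{k-\rho}\bigr)\subset I(Y)_kI(Y)_k\subset I_kI_k .
\qedhere
\]
\end{proof}

\subsection{Bit size of the decompositions}
\label{sec:size}

We can now prove the lower bound. The functional in its proof is obtained from
linear relations between point evaluations and the Cauchy--Schwarz inequality.
This idea goes back to Hilbert and was developed by Blekherman~\cite{Ble}.

\begin{theorem}
\label{th:lower}
There is an absolute integer constant $C$ with the following property. Let
$n\geq3$, let $d\geq C^2$ be even, and let $\tau\geq M^C$. Put
\[
s:=\lfloor d/C\rfloor,\qquad\mu:=\frac1{Cs}\binom{n+s}{n}.
\]
Then there is a nonsingular form $f\in\Z[X]\cap\mathring\Sigma_d$ with
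$\tau(f)\leq\tau$ such that:
\begin{enumerate}[(i)]
\item for every rational Gram matrix $G\succeq0$ of $f$, the least common
denominator of the entries of $G$ is at least $4^{\tau2^\mu}$;
\item every weighted rational SOS decomposition of $f$ has total bit size at
least $\tau2^\mu$;
\item if $f-\varepsilon\sum_{|\alpha|=k}X^{2\alpha}\in\Sigma_d$, then
$\varepsilon\leq2^{-\tau2^\mu}$.
\end{enumerate}
Moreover $\mu=\Omega(d^{n-1})$ for fixed $n$, and $\mu\geq M^{1/(4C)}/C$ in all
cases.
\end{theorem}

\begin{proof}
Take $C\geq8\Delta\nu$, and set
\[
m:=\Bigl\lfloor\frac1{4\Delta(s+1)}\binom{n+s}{n}\Bigr\rfloor,\qquad
T:=2^{\lfloor\tau/3\rfloor}.
\]
We have $s\geq C$ and $\binom{n+s}{n}/(s+1)\geq s^2/6$. So
$m\geq\max\{m_0,\mu+2\}$ if $C$ is large enough. Let $(V,E)$, $\Omega$ and $Z$ be
given by Proposition~\ref{th:graph}. For $e=pp'$, let $\sigma_e$ be the sign of
$\Omega_{pp'}$. Then~\eqref{eq:hyp} holds, and we use the objects of
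Section~\ref{sec:points}. The constants implied by the word ``small'' depend
neither on $C$ nor on $T$.

\emph{The form.} Let $w$ be the vector of the forms $w_p$, and let $g=(g_i)$ be
a small integer basis of $I_k$. For $p,p'$ at distance at least $3$,
Proposition~\ref{th:points}(iii) gives a small symmetric matrix $A^{pp'}$ with
$w_pw_{p'}=g^TA^{pp'}g$. Let $\Lambda$ be a small integer larger than the sum of
the operator norms of these matrices, taken over ordered pairs. For integers
$t_i\geq0$ to be chosen, define the rational form
\[
f_0:=\sum_{p,p'\in V}\lfloor Z_{pp'}\rfloor\,w_pw_{p'}+\sum_i(\Lambda+t_i)g_i^2 .
\]
By Proposition~\ref{th:graph}(iii), rounding changes $Z$ only at pairs at
distance at least $3$. Therefore
\begin{equation}
\label{eq:f0}
f_0=w^TZw+g^TAg\qquad\text{for some real matrix }A\succ0 .
\end{equation}
In particular $f_0\in\Sigma_d$.

\emph{The form is interior.} Let $\ell'$ be a functional which is non-negative
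on squares, with $\ell'(f_0)=0$. By~\eqref{eq:f0} and~\eqref{eq:cs}, it vanishes
on $I_kR_k=I_{2k}$. So $\ell'(F)=\sum_{\gamma\in\Gamma}u(\gamma)F(\gamma)$ for some
real function $u$.

The matrix $\Omega':=(\ell'(w_pw_{p'}))$ is positive semidefinite and satisfies
$\langle\Omega',Z\rangle=0$. It vanishes at distinct non-adjacent vertices,
because $w_pw_{p'}$ is then zero on $\Gamma$. Proposition~\ref{th:graph}(iv)
gives $\Omega'=0$, so $\ell'(w_pR_k)=0$ for every $p$.

By Proposition~\ref{th:points}(i), the function $uw_p$ on $\Gamma$ is therefore a
combination $\sum_e\zeta_e\chi_e$. If $e\not\ni p$, evaluation at an inner point
of $e$ gives $\zeta_e=0$. If $e=pp'$, evaluation at $P_{p'}$ then gives
$\zeta_e=0$. So $uw_p=0$ for all $p$. At each point of $\Gamma$ some $w_p$ is
non-zero, hence $u=0$. This proves that $f_0\in\mathring\Sigma_d$.

\emph{Nonsingularity and size.} Let $f_{00}$ be the form obtained when all
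$t_i$ are zero. It is interior, hence positive on $\Gamma$. By
Proposition~\ref{th:points}(ii), the linear system spanned by $f_{00}$ and the
$g_i^2$ has no base point. By Bertini's theorem, the discriminant does not
vanish identically on it. The discriminant is homogeneous of degree
$(n+1)(d-1)^n$, so it is non-zero at $f_{00}+\sum_it_ig_i^2$ for some integers
$0\leq t_i\leq(n+1)(d-1)^n$. We fix these small integers.

Let $\delta$ be a small common denominator of the $w_p$, and put
$f:=\delta^2f_0\in\Z[X]$. Then $\tau(f)\leq2\log_2T+M^{O(1)}$. If $C$ is large
enough, we get $\tau(f)\leq\tau$ and $\delta^2\leq2^{\tau/3}$.

\emph{An almost supporting functional.} For $e=pp'$, put
\[
\omega_e:=\frac{\Omega_{pp'}}{\chi_e(P_p)\chi_e(P_{p'})}>0 .
\]
There are real numbers $\omega_p$ such that
\[
z^T\Omega z=\sum_p\omega_pz_p^2+
\sum_{e=pp'}\omega_e\bigl(\chi_e(P_p)z_p+\chi_e(P_{p'})z_{p'}\bigr)^2 .
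\]
Define a functional on $R_d$ by
\[
\ell(F):=\sum_p\omega_pF(P_p)+
n_0\sum_e\omega_e\sum_{\gamma\in\Gamma_e^\circ}\chi_e(\gamma)^2F(\gamma).
\]
Let $q\in R_k$ and $z_p:=q(P_p)$. The relations $\chi_e$ give
\begin{equation}
\label{eq:ell}
\ell(q^2)=z^T\Omega z+\sum_e\omega_e\Bigl[
n_0\sum_{\gamma\in\Gamma_e^\circ}\bigl(\chi_e(\gamma)q(\gamma)\bigr)^2-
\Bigl(\sum_{\gamma\in\Gamma_e^\circ}\chi_e(\gamma)q(\gamma)\Bigr)^2\Bigr].
\end{equation}
Each bracket is non-negative. It vanishes for $q=\sum_pz_pw_p$, since $\chi_eq$
is then constant on $\Gamma_e^\circ$. As $g^TAg$ is zero on $\Gamma$,
equation~\eqref{eq:f0} yields
\begin{equation}
\label{eq:tiny}
\ell(f)=\delta^2\langle\Omega,Z\rangle=\delta^2T^{-2^{m+1}}
\leq2^{-\tau2^{m-1}}\leq4^{-\tau2^\mu}.
\end{equation}

\emph{Conclusion.} Put
\[
y_r:=\sum_{h\in H}r_hv(P_h)\in\Z^N,\qquad B:=\sum_{r\in\cR}y_ry_r^T .
\]
By~\eqref{eq:ell} and Proposition~\ref{th:graph}(i), applied to each square,
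\begin{equation}
\label{eq:B}
0\leq\langle B,G\rangle\leq\ell(v^TGv)\qquad\text{for all }G\succeq0 .
\end{equation}

Let $G\succeq0$ be a rational Gram matrix of $f$. The matrix with entries
$Z'_{hh'}:=\delta^{-2}v(P_h)^TGv(P_{h'})$ is rational and positive semidefinite.
Its diagonal entries are $f_0(P_h)=Z_{hh}=|\xi_h|^2$. By Lemma~\ref{th:irr}(ii),
\[
\langle B,G\rangle=\delta^2\sum_{r\in\cR}r^TZ'r>0 .
\]
This number is an integer combination of entries of $G$, and it is at most
$4^{-\tau2^\mu}$ by~\eqref{eq:tiny} and~\eqref{eq:B}. This proves (i).

Consider a decomposition $f=\sum_ic_iq_i^2$ of total bit size $S$. Multiply
together the denominators of the $c_i$ and the squared denominators of the
coefficients of the $q_i$. The product is at most $4^S$, and it is a common
denominator of the associated Gram matrix. So (i) implies (ii).

The integer matrix $B\succeq0$ is non-zero, since forms of degree $k$ take
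arbitrary values at the nodes. By~\eqref{eq:B},
$\ell(v^Tv)\geq\trace B\geq1$. If $\varepsilon>0$ and $f-\varepsilon v^Tv$ is SOS,
then $\varepsilon\leq\varepsilon\,\ell(v^Tv)\leq\ell(f)$. This proves (iii).

For fixed $n$, the estimate $\mu=\Omega(d^{n-1})$ is immediate. In general
$d\leq2Cs$, so $M\leq\binom{n+s}{n}^{2C}$. Also $\binom{n+s}{n}\geq s^2$. Hence
$C\mu\geq\binom{n+s}{n}^{1/2}\geq M^{1/(4C)}$.
\end{proof}

\begin{remark}
Take $n=3$ and $\tau=M^C$. The input has $d^{O(1)}$ bits, while every
decomposition has $2^{\Omega(d^2)}$ bits. So no algorithm can write out
decompositions of all interior polynomials in time $\tau^{O(1)}d^{O(n)}$. Since
\intsos{} outputs $M^{O(1)}$ coefficients, the estimates of
\cite[Propositions~3.1 and~3.4, Theorem~3.5]{MS18} do not hold, and the second
exponential in~\cite{MS21} is necessary. Part (iii) shows that the parameter
$\log(1/\varepsilon)$ in~\cite{DP,GMV} can be exponential in a power of the
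input length.
\end{remark}

\subsection{Bit complexity analysis}
\label{sec:upper}

For the upper bound we compute, as an algebraic point, the gradient certificate
used by Davis and Papp~\cite{DP}, and then round it as in~\cite{PP}.

\begin{theorem}
\label{th:upper}
Let $f\in\Z[X]\cap\mathring\Sigma_d$ with $\tau(f)\leq\tau$. A weighted rational
SOS decomposition of $f$ of total bit size $\tau M^{O(M)}$ can be computed in
boolean time $\tilde O(\tau)M^{O(M)}$.
\end{theorem}

\begin{proof}
For $y\in\R^M$, let $\cM(y):=(y_{\alpha+\alpha'})_{|\alpha|=|\alpha'|=k}$. On the
non-empty open set $\{\cM(y)\succ0\}$, consider the strictly convex function
\[
y\longmapsto\sum_{|\alpha|=d}f_\alpha y_\alpha-\log\det\cM(y).
\]
If $G_0\succ0$ is a Gram matrix of $f$, the linear term equals
$\langle G_0,\cM(y)\rangle\geq\lambda_{\min}(G_0)\trace\cM(y)$. So the sublevel sets
are compact, and there is a unique critical point $y^*$. A point is critical
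exactly when $\cM(y)^{-1}$ is a Gram matrix of $f$. Hence $y^*$ is an isolated
point of the real algebraic set defined by the coefficients of
\[
v^T\adj(\cM(y))\,v-\det(\cM(y))\,f .
\]
These are $M$ polynomials in $M$ unknowns, of degree at most $N\leq M$ and of
bit size $\tau+M^{O(1)}$.

The sampling algorithm of \cite[Chapters~12 and~13]{BPR} computes a point in
each connected component of this set. It uses $M^{O(M)}$ arithmetic operations
on integers of bit size $\tau M^{O(M)}$. The coordinates of each point are
returned as quotients of integer polynomials, evaluated at a real root $\zeta$
of another integer polynomial. All these polynomials have degree $M^{O(M)}$ and
bit size $\tau M^{O(M)}$. One of the $M^{O(M)}$ points returned is $y^*$. By
Cramer's rule, the entries of $G^*:=\cM(y^*)^{-1}$ are quotients of the same
kind.

By the usual root and resultant bounds, there is $\beta=\tau M^{O(M)}$ such that
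the non-zero values at $\zeta$ of these polynomials have modulus between
$2^{-\beta}$ and $2^\beta$, and their derivatives are bounded by $2^\beta$ on
$[\zeta-1,\zeta+1]$. Thus $\|\cM(y^*)\|\leq2^{O(\beta)}$, that is,
$\lambda_{\min}(G^*)\geq2^{-O(\beta)}$. Moreover, $O(\beta)$ bits of $\zeta$ give a
symmetric dyadic matrix of bit size $O(\beta)$ whose Frobenius distance to
$G^*$ is less than $\lambda_{\min}(G^*)$.

Project this matrix orthogonally on the affine space of Gram matrices of $f$.
This amounts to spreading the error in each coefficient equally over the
corresponding entries. The distance to $G^*$ does not increase, so the result
is a rational positive definite Gram matrix. Its exact $LDL^T$ factorization is
the required decomposition.

We perform these steps for every sample point and every real root, and keep one
for which the factorization has positive pivots. The roots of an integer
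polynomial of degree $r$ and bit size $\tau'$ can be approximated to $\beta'$
bits in time $\tilde O(r^3+r^2\tau'+r\beta')$, by~\cite{MSW}. All other steps take
$M^{O(M)}$ arithmetic operations on numbers of bit size $\tau M^{O(M)}$. Fast
integer arithmetic gives the stated time.
\end{proof}

\section{Exact Polya and Putinar's representations}
\label{sec:polya}

Write $\|X\|^2:=X_0^2+\dots+X_n^2$. In the terminology of~\cite{MS18}, an SOS
decomposition of $\|X\|^{2D}f$ is a \emph{Polya's representation} of degree $D$.
Such representations exist for all positive definite forms by Reznick's
theorem~\cite{Rez}. The algorithm of \cite[Section~4]{MS18} uses the least $D$
for which the product is interior. For the forms of Theorem~\ref{th:lower} this
is $D=0$. We show that it pays to go further.

The qualitative mechanism is familiar: forms without common complex zeros
generate all forms of high degree (see~\cite{Ble} for its use on the boundary
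of the SOS cone). To make it quantitative we pass through the partial
derivatives of $f$. Unlike the polynomials being squared, they have integer
coefficients.

\begin{lemma}
\label{th:cond}
Let $f\in\Z[X]\cap\Sigma_d$ be nonsingular with $\tau(f)\leq\tau$, and let
$D:=nd+k$. Then $\|X\|^{2D}f$ has a Gram matrix $G$ with
$2^{-\beta}I\preceq G\preceq2^\beta I$, where $\beta=\tau d^{O(n)}$.
\end{lemma}

\begin{proof}
Let $K:=k+D=(n+1)d$, so that $\dim R_K=d^{O(n)}$. In this proof,
\emph{bounded} means of modulus at most $2^{\tau d^{O(n)}}$. Write
$f=\sum_{i=1}^Nq_i^2$ with real forms $q_i$. Since $q_i^2\leq f$, Lagrange
interpolation on $\{0,\dots,k\}^{n+1}$ shows that the $q_i$ have bounded
coefficients.

The $n+1$ partial derivatives of $f$ form a regular sequence. By Macaulay's
theorem, their ideal contains all forms of degree greater than $(n+1)(d-2)$. So
for $|\alpha|=K$ we have $X^\alpha=\sum_jh_{\alpha j}\,\partial_jf$, and by
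Cramer's rule the $h_{\alpha j}$ can be taken with bounded coefficients.
Substituting $\partial_jf=2\sum_iq_i\,\partial_jq_i$ gives
\begin{equation}
\label{eq:mac}
X^\alpha=\sum_i\sum_{|\gamma|=D}r_{\alpha i\gamma}\,X^\gamma q_i
\end{equation}
with bounded real numbers $r_{\alpha i\gamma}$.

Let $u_{i\gamma}$ be the coefficient vector of $X^\gamma q_i$. By the multinomial
theorem,
\[
G:=\sum_{i,\gamma}\tbinom{D}{\gamma}u_{i\gamma}u_{i\gamma}^T
\]
is a Gram matrix of $\|X\|^{2D}f$, and its entries are bounded. For any vector
$y$, equation~\eqref{eq:mac} gives
$y_\alpha=\sum_{i,\gamma}r_{\alpha i\gamma}\,u_{i\gamma}^Ty$. By the
Cauchy--Schwarz inequality,
\[
|y|^2\leq\Bigl(\sum_{\alpha,i,\gamma}r_{\alpha i\gamma}^2\Bigr)\,y^TGy .
\]
The sum in parentheses is bounded, which proves the lower estimate.
\end{proof}

\begin{theorem}
\label{th:polya}
Let $f\in\Z[X]\cap\Sigma_d$ be nonsingular with $\tau(f)\leq\tau$. A weighted
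rational SOS decomposition of $\|X\|^{2nd+d}f$ of total bit size
$\tau d^{O(n)}$ can be computed in boolean time $\tilde O(\tau^2)d^{O(n)}$.
\end{theorem}

\begin{proof}
Parametrize the Gram matrices of $\|X\|^{2nd+d}f$ by solving each coefficient
equation for one entry. There are $d^{O(n)}$ parameters. By
Lemma~\ref{th:cond}, the convex set of positive definite Gram matrices contains
a ball of radius $2^{-\tau d^{O(n)}}$ which lies within distance
$2^{\tau d^{O(n)}}$ of the origin.

The central-cut ellipsoid method \cite[Theorem~3.2.1]{GLS} therefore finds a
point of this set in $\tau d^{O(n)}$ iterations, working with $\tau d^{O(n)}$
binary digits. For separation we apply exact symmetric Gaussian elimination to
the current matrix $G$. It either gives an $LDL^T$ factorization with positive
pivots, or a vector $y\neq0$ with $y^TGy\leq0$, which defines a cut. Each
iteration takes $d^{O(n)}$ operations on numbers of bit size $\tau d^{O(n)}$. The
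factorization found at the last iteration is the required decomposition.
\end{proof}

Thus the forms of Theorem~\ref{th:lower} need $\tau2^{\Omega(d^{n-1})}$ bits in
Polya's degree $0$, and only $\tau d^{O(n)}$ bits in degree $nd+d/2$. Insisting
on the least degree is also costly in the constrained case.

\begin{corollary}
\label{th:putinar}
Let $f$, $\tau$ and $\mu$ be as in Theorem~\ref{th:lower}. The polynomial
$f+1-\|X\|^2$ is positive on the unit ball of $\R^{n+1}$ and has a rational
Putinar's representation $\sigma_0+\sigma_1(1-\|X\|^2)$ with both terms of degree
at most $d$. In every such representation, a weighted rational SOS
decomposition of $\sigma_0$ has total bit size at least $\tau2^\mu$.
\end{corollary}

\begin{proof}
The form $f$ is positive definite, which gives positivity on the ball. For
existence, take $\sigma_0=f$ and $\sigma_1=1$.

In any representation of degree at most $d$, we have
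$f=\sigma_0=\sum_ic_iq_i^2$ on the unit sphere, with $\deg q_i\leq k$. Multiply
the homogeneous parts of $q_i$ by powers of $\|X\|^2$. On the sphere this gives
$q_i=q_i'+q_i''$, where $q_i'$ and $q_i''$ are forms of degrees $k$ and $k-1$
whose coefficients are integer combinations of those of $q_i$. Averaging over
antipodal points and homogenizing, we get
\[
f=\sum_ic_i\Bigl((q_i')^2+\sum_j(X_jq_i'')^2\Bigr).
\]
If the decomposition of $\sigma_0$ has total bit size $S$, the resulting Gram
matrix has a common denominator at most $4^S$. We conclude by
Theorem~\ref{th:lower}(i).
\end{proof}

\begin{remark}
Some cases are not settled here. The lower bound uses skew lines and says
nothing about $n=2$. The constant $C$ is large, so small degrees are not
covered. For fixed $n\geq3$, a gap remains between $d^{n-1}$ and $d^n\log d$ in
the exponent. Finally, the proof of Theorem~\ref{th:polya} does not apply to
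forms with complex singular points.
\end{remark}

\end{document}
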